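# One factorization per large update: a wide-neighborhood primal-dual method for monotone LCP with $O(L)$ factorizations and $O(\sqrt nL)$ backsolves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider monotone linear complementarity problems of dimension $n$, in exact arithmetic, with a strictly feasible starting point $(x^0,s^0)$ in a fixed wide neighborhood $\mathcal N_\infty^-$ of the central path. Ai and Zhang showed that two solves with the current Newton matrix reduce the duality gap by a factor $1-\Omega(1/\sqrt n)$. We show that $O(\sqrt n)$ solves with this one matrix and its transpose carry out an entire large update: the gap is halved and the new iterate lies in the same neighborhood. The procedure is deterministic, and needs $O(n^{3/2})$ further operations and $O(n)$ further storage. A gap of $\varepsilon$ is thus reached with $O(L)$ factorizations and $O(\sqrt nL)$ backsolves, where $L=\log_2((x^0)^Ts^0/\varepsilon)$.

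More generally, one factorization and $O(\sqrt{n/\gamma})$ backsolves reduce the gap by any factor $\gamma\le 1/2$. We prove a matching lower bound of $\Omega(\min\{n,\sqrt{n/\gamma}\})$ for deterministic methods that access the problem matrix only through matrix-vector products and backsolves with the Newton matrix of the starting point.

**Keywords:** Monotone LCP, interior point method, wide neighborhood, partial updating, lower bound.

**Mathematics Subject Classification:** 90C33, 90C51, 90C05, 90C60.

## 1 Introduction

The subject of this paper is the linear complementarity problem

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad x^Ts=0,$$

where $q\in\Re^n$ and $M\in\Re^{n\times n}$ is monotone: $x^TMx\ge0$ for all $x$. Linear and convex quadratic programs are special cases.

At an iterate $(x,s)$, a primal-dual interior point method factorizes the Newton matrix $K=M+X^{-1}S$ and then uses the factors to solve linear systems. We call each solution of a system with $K$ or $K^T$ a *backsolve*. A factorization usually costs far more than a backsolve. For dense matrices the classical counts are $O(n^3)$ and $O(n^2)$.

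The wide-neighborhood method of Kojima, Mizuno and Yoshise [10] takes $O(nL)$ iterations, and their short-step method [11] takes $O(\sqrt nL)$. Ai and Zhang [1] obtained the smaller bound in a wide neighborhood. They split the right-hand side of the Newton system into its positive and negative parts, and gave each of the two resulting *constituent directions* its own step size. One additional backsolve per iteration thereby saves a factor $\sqrt n$ in the bound on factorizations. Practical codes exploit the same difference in cost through the correctors of Mehrotra [15] and Gondzio [5].

An iteration in [1] aims at a large update, but is only guaranteed to reduce the gap by a fraction of order $1/\sqrt n$. This suggests a question. How many constituent directions, all computed from one Newton matrix, does it take to complete the large update?

The classical way of saving factorizations is Karmarkar's partial updating [9], used for LCP in [11]. It keeps each diagonal entry of the scaling within a constant factor of its true value. Since $k$ short steps cause $O(k^2)$ rank-one changes, a whole large update causes $O(n)$ of them. This count cannot be improved while the scaling must stay accurate: for $M=0$, all $n$ ratios $x_i/s_i$ are proportional to the gap along the central path. Later work made the changes cheaper, through batching, sampling and data structures [3, 4, 13, 18].

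The closest result to ours is that of Jiang, Kyng and Zöcklein [6]. Their randomized method for linear programming needs only logarithmically many iterations. Each iteration forms an $n\times n$ projection matrix explicitly, which amounts to $O(n)$ backsolves and $n^2$ storage. The table gives the work needed to halve the gap.

| Method | Factorizations | Backsolves |
|---|---|---|
| Refactorizing at every step, as in [1] | $O(\sqrt n)$ | $O(\sqrt n)$ |
| Partial updating, refactorizing every $k\le\sqrt n$ steps | $O(\sqrt n/k)$ | $O(k\sqrt n)$ |
| Explicit projection matrix [6] | $O(1)$ | $O(n)$ |
| This paper | $1$ | $O(\sqrt n)$ |

To our knowledge, no earlier method attains both counts of the last row. Ours does so from a strictly feasible point in a fixed wide neighborhood, in exact arithmetic, with no assumption on $M$ beyond monotonicity. It lets the scaling become inaccurate in any number of components, and corrects only $O(\sqrt n)$ entries during a large update. It still takes $O(\sqrt nL)$ inner steps, but each costs just two backsolves and $O(n)$ operations. For dense linear programs with fast matrix multiplication, the running times of [3, 6] remain better.

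Several ingredients are borrowed. We measure centrality with the Chen–Harker–Kanzow–Smale smoothing function (see [7]), which also appears in [6]. The inverse barrier is of the kind used by Peng, Roos and Terlaky [17], and applying it only to the small components follows [1]. Bounding the number of changes to a linear system by a potential function is in the spirit of [2, 8]. The lower bound uses a resisting oracle, as in [12, 16].

Section 2 describes the method and Section 3 contains the technical lemmas. Section 4 gives the complexity bounds and an implementation. The lower bound is proved in Section 5, and Section 6 contains closing remarks.

We write $e$ for the vector of ones and $D$ for the diagonal matrix of a vector $d$. Products, quotients and powers of vectors are taken componentwise, as is $a^+:=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$. A square root counts as one arithmetic operation.

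## 2 Letting the scaling fall behind: the method

For a pair $(x,s)$ let $\mu:=x^Ts/n$, and put

$$\mathcal F_{++}:=\{(x,s)\mid s=Mx+q,\ x>0,\ s>0\},\qquad \mathcal N_\infty^-(1-\tau):=\{(x,s)\in\mathcal F_{++}\mid xs\ge\tau\mu e\}.$$

Throughout, $0<\tau\le1/4$, and $0<\gamma<1$ is the desired reduction factor of the gap. The neighborhood grows as $\tau$ decreases, so the bound on $\tau$ excludes no starting point.

Let $(\hat x,\hat s)\in\mathcal N_\infty^-(1-\tau)$ be the current iterate, with $\hat\mu=\hat x^T\hat s/n$ and

$$K:=M+\hat X^{-1}\hat S .$$

Multiplying $\hat x,\hat s,q$ by a common positive number changes neither $K$ nor membership in the neighborhood. We therefore normalize so that

$$\tau\hat\mu=4,\qquad\text{and hence}\qquad \hat x\hat s\ge4e. \tag{1}$$

Define

$$R:=\sqrt{\frac n{\tau\gamma}},\qquad T:=\frac4\gamma,\qquad \lambda:=\sqrt{\frac\tau{\gamma n}},\qquad b:=2\sqrt{\frac\tau n},\qquad \nu(t):=1+2\sqrt\gamma\,(t-1).$$

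These satisfy

$$\lambda\,\hat x^T\hat s=\frac T\lambda=4R,\qquad nb^2\le1,\qquad \nu(t+\alpha\lambda)=\nu(t)+\alpha b. \tag{2}$$

We work in homogeneous form. A *state* is a quadruple $(x,s,t,d)$ with

$$s=Mx+tq,\qquad 1\le t\le T,\qquad d\in\Re^n_{++}.$$

It represents the point $(x,s)/t$, and $d$ is the scaling in use. With $\nu=\nu(t)\ge1$, let

$$u:=\frac{x/d+sd}2,\qquad w:=\frac{x/d-sd}2,\qquad f:=\sqrt{w^2+\nu^2e},\qquad h:=u-f. \tag{3}$$

We call $h_i$ the *margin* of component $i$, and call the state *admissible* if $h>0$. In that case $u>|w|$, so $x>0$ and $s>0$. Moreover,

$$x_is_i=u_i^2-w_i^2=\nu^2+h_i(2f_i+h_i)>\nu^2. \tag{4}$$

Small margins are penalized by the convex, nonincreasing function

$$\phi(h):=\begin{cases}h+1/h-2,&0<h\le1,\\0,&h\ge1,\end{cases}\qquad\text{with}\qquad \phi'(h)=-(h^{-2}-1)^+.$$

The potential of an admissible state is

$$P:=\lambda\,\frac{x^Ts}t+\frac{2(T-t)}\lambda+\sum_{i=1}^n\phi(h_i). \tag{5}$$

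All three terms are nonnegative.

The search direction is the solution of

$$\begin{cases}\Delta s=M\Delta x+\lambda q,\\ \Delta x/d+d\,\Delta s=2g,\end{cases}\qquad\text{where } g:=\tfrac12\,(h^{-2}-e)^+. \tag{6}$$

It exists and is unique because $M+D^{-2}$ has a positive definite symmetric part. A step of size $\alpha$ leads to the state

$$(x+\alpha\Delta x,\ s+\alpha\Delta s,\ t+\alpha\lambda,\ d),$$

whose margins and potential we denote by $h(\alpha)$ and $P(\alpha)$.

To define a default step size, let $\Delta w:=(\Delta x/d-d\,\Delta s)/2$, and introduce the vectors in $\Re^2$

$$p_i:=\frac{(w_i,\ \nu)}{f_i},\qquad z_i:=(\Delta w_i,\ b)-g_ip_i. \tag{7}$$

Note that $\|p_i\|=1$. Set

$$\omega_i:=\|z_i\|,\qquad \bar h:=\min\{1,h_1,\dots,h_n\},\qquad \bar\alpha:=\min\Big\{\frac{\bar h^3}5,\ \frac{\bar h}{2\|\omega\|_\infty}\Big\}, \tag{8}$$

where the last quotient is $+\infty$ if $\omega=0$.

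The usual primal-dual scaling is $d=\sqrt{x/s}$, which means $w=0$. We put no bound on $|w_i|$. The margin depends on the difference between $u_i$ and $f_i$, and the right-hand side of (6) makes $u_i$ grow when the margin shrinks. We correct $d_i$ only when the margin has become small in spite of this.

**Algorithm 2.1** (one large update).

*Input:* $0<\tau\le1/4$, $0<\gamma<1$, and $(\hat x,\hat s)\in\mathcal N_\infty^-(1-\tau)$, normalized as in (1).

*Output:* the next iterate $(x^{\rm new},s^{\rm new})$.

**Step 0** Factorize $K$. Set $(x,s,t,d):=(\hat x,\hat s,1,\sqrt{\hat x/\hat s})$.

**Step 1** (Rescaling) Set $d_i:=\sqrt{x_i/s_i}$ for every index $i$ such that
$$h_i<1/4\quad\text{and}\quad f_i\ge3\nu. \tag{9}$$

**Step 2** Solve (6), compute $\bar\alpha$ from (8), and let $\alpha_{\max}:=(T-t)/\lambda$. If $\bar\alpha\ge\alpha_{\max}$, take the step $\alpha_{\max}$. Otherwise take the step $\bar\alpha$, or any other $\alpha\in(0,\alpha_{\max}]$ that gives an admissible state with $P(\alpha)\le P(\bar\alpha)$.

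**Step 3** If $t<T$, go to **Step 1**. Otherwise return $(x^{\rm new},s^{\rm new}):=(x,s)/T$.

The complete method applies Algorithm 2.1 repeatedly, undoing the normalization after each call, until the gap is at most $\varepsilon$.

## 3 Technical lemmas

In this section $(x,s,t,d)$ is an admissible state. We first bound the change in the first term of the potential. Apart from the solvability of the linear systems, this is the only place where monotonicity is used.

**Proposition 3.1.** *For every $\alpha>0$,*

$$\lambda\,\frac{(x+\alpha\Delta x)^T(s+\alpha\Delta s)}{t+\alpha\lambda}\le\lambda\,\frac{x^Ts}t+\alpha\,\Delta x^T\Delta s .$$

*Proof.* For $t>0$ let $G(x,t):=x^T(Mx+tq)/t$. This is the perspective of the convex function $x^TMx+q^Tx$. It is therefore convex and positively homogeneous, hence subadditive. Thus

$$G(x+\alpha\Delta x,\,t+\alpha\lambda)\le G(x,t)+\alpha\,G(\Delta x,\lambda)=\frac{x^Ts}t+\alpha\,\frac{\Delta x^T\Delta s}\lambda .\qquad\square$$

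**Proposition 3.2.** *For real numbers $h>0$ and $\delta>-h$,*

$$\phi(h+\delta)\le\phi(h)+\phi'(h)\,\delta+\frac{\delta^2}{h^2(h+\delta)} .$$

*Proof.* The function $1/h-\phi(h)$ equals $2-h$ on $(0,1]$ and $1/h$ on $[1,\infty)$, so it is differentiable and convex. The first-order Taylor remainder of $\phi$ is therefore at most that of $1/h$, which is the last term above. $\square$

The next lemma is the core of the analysis. To first order, an increase in the barrier of a component is paid for by the product $\Delta x_i\Delta s_i$, which enters the gap through Proposition 3.1. Nothing is assumed about the accuracy of $d_i$.

**Lemma 3.3.** *Let $0<\alpha\le\min\{\bar\alpha,\alpha_{\max}\}$. Then, for every $i$, we have $h_i(\alpha)>0$ and*

$$\phi(h_i(\alpha))-\phi(h_i)+\alpha\,\Delta x_i\Delta s_i\le\alpha b^2-\frac\alpha2\,\omega_i^2 .$$

*Proof.* By (6), $\Delta x_i/d_i=g_i+\Delta w_i$ and $d_i\Delta s_i=g_i-\Delta w_i$. By (7),

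$$\Delta w_i^2+b^2=g_i^2+2g_i\,p_i^Tz_i+\omega_i^2 .$$

Hence

$$\Delta x_i\Delta s_i=g_i^2-\Delta w_i^2=b^2-2g_i\,p_i^Tz_i-\omega_i^2. \tag{10}$$

Let $F:=f_i+\alpha g_i$, so that $F\ge\nu\ge1$. The step changes $u_i$ to $u_i+\alpha g_i$. By (2) and (7), it changes $(w_i,\nu)$ to $Fp_i+\alpha z_i$. Therefore

$$\delta:=h_i(\alpha)-h_i=F-\|Fp_i+\alpha z_i\| .$$

The triangle inequality and (8) give $|\delta|\le\alpha\omega_i\le\bar h/2$. In particular $h_i(\alpha)\ge\bar h/2>0$. Moreover,

$$\|Fp_i+\alpha z_i\|=\sqrt{F^2+2\alpha F\,p_i^Tz_i+\alpha^2\omega_i^2}\le F+\alpha\,p_i^Tz_i+\frac{\alpha^2\omega_i^2}{2F},$$

so $-\delta\le\alpha\,p_i^Tz_i+\alpha^2\omega_i^2/2$.

We have $\phi'(h_i)=-2g_i$ and $0\le g_i\le1/(2\bar h^3)$. Proposition 3.2 now yields

$$\begin{aligned}\phi(h_i(\alpha))-\phi(h_i)&\le2\alpha g_i\,p_i^Tz_i+g_i\alpha^2\omega_i^2+\frac{2\alpha^2\omega_i^2}{\bar h^3}\\&\le2\alpha g_i\,p_i^Tz_i+\frac{5\alpha^2\omega_i^2}{2\bar h^3}\\&\le2\alpha g_i\,p_i^Tz_i+\frac\alpha2\,\omega_i^2,\end{aligned}$$

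where the last step uses $\alpha\le\bar h^3/5$. Adding $\alpha$ times (10) completes the proof. $\square$

**Lemma 3.4.** *If $0<\alpha\le\min\{\bar\alpha,\alpha_{\max}\}$, then the new state is admissible and*

$$P(\alpha)\le P-\alpha\Big(1+\frac12\|\omega\|^2\Big).$$

*Proof.* Admissibility is part of Lemma 3.3. The middle term of (5) decreases by $2\alpha$. Summing Lemma 3.3 over $i$ and applying Proposition 3.1, we get

$$P(\alpha)-P\le\alpha nb^2-2\alpha-\frac\alpha2\|\omega\|^2 .$$

Finally, $nb^2\le1$ by (2). $\square$

The default step can be very short. The following lemma shows that it still decreases the potential by a constant.

**Lemma 3.5.** *If no index satisfies (9), then $\bar\alpha\,(1+\frac12\|\omega\|^2)\ge1/320$.*

*Proof.* If $\bar\alpha<\bar h^3/5$, then $\bar\alpha\|\omega\|_\infty=\bar h/2$, and so

$$\frac{\bar\alpha}2\|\omega\|^2\ge\frac{\bar h^2}{8\bar\alpha}\ge\frac5{8\bar h}\ge\frac58 .$$

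If $\bar\alpha=\bar h^3/5$ and $\bar h\ge1/4$, then $\bar\alpha\ge1/320$.

There remains the case $\bar\alpha=\bar h^3/5$ with $\bar h<1/4$. Choose $i$ with $h_i=\bar h$. Since (9) fails, $\nu/f_i>1/3$. Since $\bar h^{-2}>16$, we have $g_i\ge\frac{15}{32}\bar h^{-2}$ and $b\le1\le\frac1{16}\bar h^{-2}$. The second coordinate of $z_i$ then shows that

$$\omega_i\ge g_i\,\frac\nu{f_i}-b\ge\frac3{32}\,\bar h^{-2}.$$

Consequently

$$\frac{\bar\alpha}2\,\omega_i^2\ge\frac9{10240\,\bar h}>\frac9{2560}>\frac1{320}.\qquad\square$$

**Lemma 3.6.** *Suppose that $i$ satisfies (9) and that $d_i$ is replaced by $\sqrt{x_i/s_i}$. Then the state stays admissible, $i$ no longer satisfies (9), and $P$ decreases by more than $7/4$.*

*Proof.* After the change $w_i=0$ and $f_i=\nu$, so (9) fails. The new margin is $h_i'=\sqrt{x_is_i}-\nu$. In terms of the old margin, (4) and (9) give

$$x_is_i\ge\nu^2+6\nu h_i\ge(\nu+2h_i)^2,$$

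because $\nu\ge1>2h_i$. Hence $h_i'\ge2h_i$. Only the term $\phi(h_i)$ of the potential changes, and

$$\phi(h_i)-\phi(h_i')\ge\phi(h_i)-\phi(2h_i)=\frac1{2h_i}-h_i>\frac74 .\qquad\square$$

## 4 The complexity bound and an implementation

We begin with a single call of Algorithm 2.1. Recall that $R=\sqrt{n/(\tau\gamma)}$.

**Theorem 4.1.** *Let $M$ be monotone, $0<\tau\le1/4$, $0<\gamma<1$ and $(\hat x,\hat s)\in\mathcal N_\infty^-(1-\tau)$. Then Algorithm 2.1 executes Step 2 at most $3840R+1$ times, and makes fewer than $7R$ changes to entries of $d$ in total. Its output satisfies*

$$(x^{\rm new},s^{\rm new})\in\mathcal N_\infty^-(1-\tau)\qquad\text{and}\qquad\mu^{\rm new}\le\gamma\hat\mu .$$

*Proof.* In the initial state $w=0$, $\nu=1$ and $u=\sqrt{\hat x\hat s}\ge2e$. Thus $h\ge e$, the state is admissible, and the barrier term vanishes. By (2), the initial potential is

$$4R+\frac{2(T-1)}\lambda<12R .$$

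By Lemmas 3.4 and 3.6, all later states are admissible and $P$ never increases. Each change of an entry of $d$ lowers $P$ by more than $7/4$. After Step 1 no index satisfies (9). So, by Lemmas 3.4 and 3.5, each execution of Step 2 other than the last lowers $P$ by at least $1/320$. Since $P\ge0$, both counts follow.

In the final state $t=T$, so $(x,s)/T\in\mathcal F_{++}$. From $\lambda x^Ts/T\le P\le12R=3\lambda\,\hat x^T\hat s$ we obtain

$$\mu^{\rm new}=\frac{x^Ts}{nT^2}\le\frac{3\hat\mu}T=\frac34\,\gamma\hat\mu .$$

Furthermore, $\nu(T)=1+8/\sqrt\gamma-2\sqrt\gamma\ge7/\sqrt\gamma$. By (4) and (1), for every $i$,

$$x_i^{\rm new}s_i^{\rm new}>\frac{\nu(T)^2}{T^2}\ge\frac{49}{16}\,\gamma>3\gamma=\frac34\,\gamma\tau\hat\mu\ge\tau\mu^{\rm new}.\qquad\square$$

Because so few entries of $d$ change, all the systems (6) can be solved with the factors of $K$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, Algorithm 2.1 with the default step sizes can be carried out with one factorization of $K$, $O(R)$ backsolves, $O(R^3)$ further arithmetic operations and $O(R^2)$ further storage. It accesses $M$ only through the backsolves.*

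*Proof.* Write $\Delta x=\lambda\hat x+y$. Since $q=\hat s-M\hat x$, system (6) is equivalent to

$$(M+D^{-2})\,y=c:=\frac{2g}d-\lambda\Big(\frac{\hat x}{d^2}+\hat s\Big),\qquad\Delta s=\frac{2g}d-\frac{\Delta x}{d^2}.$$

Let $J$ be the set of indices rescaled so far, so that $|J|<7R$. Let $U$ consist of the columns of the identity matrix indexed by $J$. Then

$$M+D^{-2}=K+U\Lambda U^T,\qquad\Lambda:=\operatorname{diag}(d_j^{-2}-\hat s_j/\hat x_j)_{j\in J}.$$

We store $H:=U^TK^{-1}U$ and the inverse of $C:=I+\Lambda H$. This inverse exists for every $d>0$, since $\det C=\det(M+D^{-2})/\det K$. By the Woodbury formula,

$$y=K^{-1}\big(c-UC^{-1}\Lambda U^TK^{-1}c\big). \tag{11}$$

Step 2 therefore costs two backsolves and $O(n+|J|^2)$ operations.

Suppose that a new index $j$ enters $J$. One backsolve with $K$ and one with $K^T$ give the new column and row of $H$. We first adjoin $j$ with $\Lambda_{jj}=0$. The enlarged $C$ is block triangular with a last diagonal entry equal to $1$, so its inverse is obtained in $O(|J|^2)$ operations.

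Changing $\Lambda_{jj}$, for a new or an old index, alters one row of $C$. The matrix is nonsingular before and after the change, so the Sherman–Morrison formula updates $C^{-1}$ in $O(|J|^2)$ operations.

By Theorem 4.1 there are $O(R)$ steps and changes in all. As $n\le R^2$, the stated bounds follow. $\square$

Let $\alpha_k$ and $y^k$ be the step size and the vector (11) in the $k$-th step. Since $1+\lambda\sum_k\alpha_k=T$, we have

$$(x^{\rm new},s^{\rm new})=(\hat x,\hat s)+\sum_k\frac{\alpha_k}T\,(y^k,My^k).$$

Each $(y^k,My^k)$ is computed from the Newton system at $(\hat x,\hat s)$. A call of Algorithm 2.1 thus has the form of one iteration of [1], with $O(R)$ adaptively chosen constituent directions in place of two.

We can now state the main result.

**Theorem 4.3.** *Let $M$ be monotone, let $\tau\in(0,1/4]$ be fixed, and let $(x^0,s^0)\in\mathcal N_\infty^-(1-\tau)$. Suppose that $L=\log_2((x^0)^Ts^0/\varepsilon)\ge1$. In exact arithmetic, repeated calls of Algorithm 2.1 with $\gamma=1/2$ and the default step sizes produce a point of $\mathcal N_\infty^-(1-\tau)$ with $x^Ts\le\varepsilon$, using*

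- *at most $\lceil L\rceil$ factorizations,*
- *$O(\sqrt nL)$ backsolves,*
- *$O(n^{3/2}L)$ further arithmetic operations and $O(n)$ further storage.*

*Proof.* By Theorem 4.1, each call at least halves the gap and returns a valid input for the next call. Apply Theorem 4.2 with $R=\sqrt{2n/\tau}$. $\square$

Suppose that a factorization costs $c_{\rm fac}$ operations and a backsolve costs $c_{\rm sol}\ge n$. The total work is then

$$O\big((c_{\rm fac}+\sqrt n\,c_{\rm sol})\,L\big),$$

compared with $O(\sqrt n\,(c_{\rm fac}+c_{\rm sol})L)$ when every step refactorizes.

For example, suppose that the graph of the nonzero entries of $M$ is planar. All principal submatrices of $K$ are nonsingular, so elimination needs no pivoting. Nested dissection [14] then gives $c_{\rm fac}=O(n^{3/2})$ and $c_{\rm sol}=O(n\log n)$, and the bound falls from $O(n^2L)$ to $O(n^{3/2}L\log n)$. For linear programs with small separators, comparable bounds were obtained in [4] through data structures built on the separators. Theorem 4.3 applies to any sparsity pattern and any direct solver.

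Other values of $\gamma$ trade backsolves for factorizations. For a fixed $\theta\in(0,1)$ and $n\ge2$, the choice $\gamma=n^{-\theta}$ gives $O(1+L/\log n)$ factorizations, each followed by $O(n^{(1+\theta)/2})$ backsolves.

## 5 A matching lower bound for one factorization

We now show that the count $\sqrt{n/\gamma}$ cannot be improved for deterministic methods.

Let the starting point be $(e,e)$, which lies on the central path. Then $q=e-Me$ and $K=I+M$. A *one-factorization procedure with $m$ queries* is given $q$ and may request $m$ vectors of the form

$$K^{-1}c,\qquad K^{-T}c,\qquad Mc\qquad\text{or}\qquad M^Tc .$$

Each $c$ may depend on the earlier answers, and other computation is unrestricted. The procedure then returns a vector $x$. Algorithm 2.1 is of this type by Theorem 4.2.

**Theorem 5.1.** *Let $n\ge3m+7$. For every deterministic one-factorization procedure with $m$ queries there is a skew-symmetric $M$ with the following property. If the output satisfies $x\ge0$ and $s:=Mx+q\ge0$, then*

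$$\frac{x^Ts}n\ge\Big(1+\frac{18m+42}{\sqrt n}\Big)^{-2}.$$

*Proof.* For a skew-symmetric $M$, every query is answered by the pair $(v,y)$ determined by

$$y=Mv,\qquad v+\sigma y=c,$$

where $\sigma\in\{1,-1,0\}$ depends on the type of the query. We add a first query $Me$, which supplies $q$, and a last query $M(x-e)$. This makes $\ell:=m+2$ queries. We choose the answers one at a time, and fix $M$ at the end.

Let $k:=3\ell+1\le n$. Define $\Gamma>0$ by $\Gamma+6k\sqrt\Gamma=n$, and put $\eta:=3\sqrt\Gamma$. Let $a^0$ have its first $k$ components equal to $2\eta$ and the others zero.

After $j$ queries we maintain a vector $a\ge0$ and a subspace $W\subset\Re^n\times\Re^n$ of dimension at most $j$ that contains all answers so far. They satisfy:

(a) $v^Ty=0$ for all $(v,y)\in W$, and $W$ contains no pair $(0,y)$ with $y\ne0$;

(b) $e^Tv+(e-a)^Ty=0$ for all $(v,y)\in W$;

(c) $e^Ta=n-\Gamma$ and $\|a-a^0\|^2\le j\eta^2$.

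Initially $W=\{0\}$ and $a=a^0$. Consider the next query $(\sigma,c)$, where $j\le\ell-1$. If some pair in $W$ satisfies $v+\sigma y=c$, we return it and change nothing. Assume from now on that there is no such pair.

*Moving $a$.* Let $E$ be spanned by $e$, $a$, $c$ and both components of all pairs in $W$. Then $\dim E\le2\ell+1$. By (c), at least $k-j\ge2\ell+2$ of the first $k$ components of $a$ are at least $\eta$. Hence there is a vector $\delta\perp E$, supported on these components, with $\|\delta\|=\eta$.

We have $a+\delta\ge0$. Also $\delta^Ta=0$ and $\delta^Ta^0=2\eta\,e^T\delta=0$, so $a+\delta$ satisfies (c) with $j+1$ in place of $j$. It satisfies (b) on $W$ as well. It remains to add one pair to $W$ so that the query can be answered and (a), (b) hold for $a+\delta$. Let $V$ be the space of first components of $W$.

*The case $\sigma=0$.* Here $c\notin V$. By (a), the conditions

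$$y_0^Tc=0,\qquad y_0^Tv'=-c^Ty'\quad\text{for all }(v',y')\in W$$

prescribe a linear functional on $V\oplus\Re c$. They therefore have a solution $y_0\in E$. We add the pair $(c,\ y_0+\xi\delta)$. Property (a) holds for every real $\xi$. Property (b) becomes

$$e^Tc+(e-a)^Ty_0-\xi\eta^2=0,$$

which determines $\xi$.

*The case $\sigma=\pm1$.* Let $W_\pm:=\{v\pm\sigma y\mid(v,y)\in W\}$. Since $c\notin W_+$, by linearity we may replace $c$ with its normalized component orthogonal to $W_+$. This vector still lies in $E$. We use the identity

$$(v+\sigma y)^T(v'+\sigma y')-(v-\sigma y)^T(v'-\sigma y')=2\sigma\,(v^Ty'+y^Tv'). \tag{12}$$

By (a) and (12), the map $v+\sigma y\mapsto v-\sigma y$ is an isometry from $W_+$ onto $W_-$. Put

$$A:=e-a+\sigma e,\qquad B:=e-a-\sigma e .$$

Taking $(v',y')=(e-a,e)$ in (12) shows that (b) is equivalent to $A^T(v+\sigma y)=B^T(v-\sigma y)$. Hence the projection of $A$ onto $W_+$ and the projection of $B$ onto $W_-$ have the same length. By (c), $\|A\|^2-\|B\|^2=4\sigma\Gamma$. If $B'\in E$ denotes the component of $B$ orthogonal to $W_-$, then

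$$(c^TA)^2\le\|B'\|^2+4\Gamma<\|B'\|^2+\eta^2=\|B'-\delta\|^2 .$$

Since $n>2\ell+2$, there is a unit vector $\zeta$ orthogonal to $E$ and to $\delta$. By the strict inequality above, we can choose $\xi>0$ so that

$$z:=\frac{c^TA}{\|B'-\delta\|^2}\,(B'-\delta)+\xi\zeta$$

has length one. We add the pair

$$v=\frac{c+z}2,\qquad y=\sigma\,\frac{c-z}2,$$

for which $v+\sigma y=c$ and $v-\sigma y=z$.

We have $\|c\|=\|z\|$, $c\perp W_+$ and $z\perp W_-$. So (12) gives the first part of (a). The second part holds because $\zeta^Tv\ne0$, which implies $v\notin V$. Finally,

$$z^T(B-\delta)=c^TA=c^T(A-\delta),$$

and this is (b) for $a+\delta$.

*Conclusion.* After the last query, (a) shows that $W$ is the graph of a linear map on $V$. Let $M_0$ agree with this map on $V$ and vanish on $V^\perp$. Let $\Pi$ be the orthogonal projection onto $V$. By (a), $\Pi M_0$ is skew-symmetric, and so is

$$M:=\Pi M_0+(I-\Pi)M_0-M_0^T(I-\Pi).$$

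This matrix agrees with $M_0$ on $V$, so it reproduces all our answers. The procedure is deterministic, and hence returns the same $x$ on this instance.

Because of the last query, $(v,y):=(x-e,\,s-e)\in W$. Using (a), (b), (c), $a\ge0$ and $y\ge-e$, we obtain

$$x^Ts=n+e^Tv+e^Ty=n+a^Ty\ge n-e^Ta=\Gamma .$$

The theorem follows, since $\sqrt\Gamma=n/(6k+\sqrt\Gamma)\ge n/(6k+\sqrt n)$ and $6k=18m+42$. $\square$

**Corollary 5.2.** *For all sufficiently large $n$ and all $0<\gamma\le1/2$, the optimal worst-case number of queries with which a deterministic one-factorization procedure finds a feasible point with $\mu\le\gamma$, over all monotone $M$, is*

$$\Theta\big(\min\{n,\ \sqrt{n/\gamma}\}\big).$$

*Proof.* By Theorem 5.1, either $3m+7>n$ or

$$18m+42\ge\sqrt n\,(\gamma^{-1/2}-1)\ge\Big(1-\frac1{\sqrt2}\Big)\sqrt{n/\gamma}.$$

Conversely, Theorems 4.1 and 4.2 with $\tau=1/4$ give $O(\sqrt{n/\gamma})$ queries, and $n$ queries determine $M$ completely. $\square$

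## 6 Concluding remarks

Corollary 5.2 determines what one factorization can achieve: for $m$ between the orders $\sqrt n$ and $n$, the best worst-case reduction of the gap is of order $n/m^2$. It concerns deterministic methods and the Newton matrix of the starting point. We do not claim a lower bound for randomized methods or for runs that use several matrices.

The constants in Theorem 4.1 are large and have not been optimized, and we report no numerical tests. Since $P(\alpha)$ is convex in $\alpha$, Step 2 permits a line search in place of the cautious default step. Whether this makes the method competitive, and how the updates of $C^{-1}$ behave under rounding errors, remain to be studied.
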